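\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MISE}{\mathrm{MISE}}

\begin{document}

\begin{center}
{\LARGE The limits of local variable bandwidth laws\\[4pt] in multivariate kernel regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abstract}
Nakarmi, Sang and Ge reduced the bias of the Nadaraya-Watson estimator on the line to $O(h^4)$, away from the critical points of the regression function $r$, and asked for the corresponding bandwidth law in $\R^d$. We study local rules, which give each observation a scalar bandwidth within constant factors of $h$, chosen from the data and the true $r$ in a sufficiently small neighborhood. Let $d\ge2$ and let $r$ range over a $C^1$-open connected class of smooth functions. We prove that every local rule has worst case mean integrated squared error at least of order $h^4$, unless there is a ratio $c$ of harmonic functions such that $c-r$ stays between the extreme values of the error for all $r$ in the class. A rule that ignores the observation's own response never escapes this bound, so the law on the line has no local scalar analogue. Conversely, if $c$ exists and the design density is smooth, ideal bandwidths depending on the response give mean squared error $O(h^{4l}+(nh^d)^{-1})$ for any $l$ on interior compact sets, critical points included. When $c$ is known, a plug-in version has the rate $n^{-8/(d+8)}$ under four derivatives. For the class $\sup|r|<M$, in every dimension, the two cases separate exactly where $2M$ equals the width of the error distribution.

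\section{Introduction}

Consider the regression model
\[
Y_i=r(X_i)+\varepsilon_i,\qquad 1\le i\le n,
\]
where the $X_i$ are i.i.d.\ with density $f$ on $\R^d$ and the $\varepsilon_i$ are i.i.d.\ centered errors independent of the $X_i$. For a probability kernel $K$ write $K_b(x)=b^{-d}K(x/b)$. When the $i$th observation has its own bandwidth $b_i=h\sqrt{v_i}$, the estimator of Nadaraya \cite{N} and Watson \cite{W} becomes $\hat r=\hat g/\hat f$, where
\begin{equation}\label{est}
\hat g(t)=\frac1n\sum_{i=1}^nK_{b_i}(t-X_i)Y_i,\qquad
\hat f(t)=\frac1n\sum_{i=1}^nK_{b_i}(t-X_i).
\end{equation}
We put $\hat r(t)=0$ if $\hat f(t)=0$. Otherwise $\hat r(t)$ is an average of the responses with nonnegative weights. The classical choice $v_i=1$ gives bias of order $h^2$ and mean squared error of order $n^{-4/(d+4)}$.

In density estimation, Abramson's square root law \cite{A}, $v_i=1/f(X_i)$, reduces the bias to order $h^4$. It needs a clipping procedure (Terrell and Scott \cite{TS}, McKay \cite{M}), and it works in every dimension (see Gin\'e and Sang \cite{GS}). Jones, McKay and Hu \cite{JMH} reached order $h^6$ by letting $v_i$ depend on $h$. In regression, Hall \cite{H} used different bandwidths in the numerator and the denominator, so that the weights no longer sum to one. Nakarmi, Sang and Ge \cite{NSG} kept the form (\ref{est}). For $d=1$ they showed that a clipped version of
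\begin{equation}\label{nsg}
v_i=f(X_i)^{-1}|r'(X_i)|^{-1/2}
\end{equation}
has bias $O(h^4)$ where $f|r'|^{1/2}$ is bounded away from zero, provided that $f$ has five derivatives and $r$ has six. They left open the problem of finding a bandwidth that removes the $h^2$ term in $\R^d$.

If $v_i=v(X_i,Y_i)$ for a smooth function $v$, that term is proportional to
\begin{equation}\label{lead}
\Delta\{fE(vY\mid X=\cdot)\}-r\,\Delta\{fE(v\mid X=\cdot)\}.
\end{equation}
When $v$ does not involve $Y$ and $P=fv$, it vanishes exactly when $\mathrm{div}(P^2\nabla r)=0$. On the line this gives (\ref{nsg}). In $\R^d$ it is the isotropic realizability equation of Briane, Milton and Treibergs \cite{BMT}, which can be solved near a noncritical point by integrating along the gradient flow of $r$. Such a solution depends on $r$ along a flow line. The square root law and (\ref{nsg}), in contrast, are local: the bandwidth at $X_i$ is read off from the model near $X_i$.

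This paper determines when a local rule with bandwidths of order $h$ can improve on the classical bias. There is an evident way to make (\ref{lead}) vanish, namely to make both expressions in braces harmonic functions that do not depend on $r$. This requires the bandwidth to depend on $Y_i$, and it is possible only if the errors are spread widely enough. Our main result is that for $d\ge2$ every local rule fails when this one does. No continuity of the rule, and no particular form, is assumed. When the construction is available, it also works at the critical points that are excluded in \cite{NSG}.

Bandwidths depending on the response have been used before. Cheng and Hall \cite{CH} let them depend on the residual in order to reduce the variance of local linear regression. Davies and Hazelton \cite{DH} estimated a relative risk with separate square root laws for cases and controls, which is the counterpart of our construction for a binary response. Our higher order corrections follow the idea of \cite{JMH}. The gluing and differentiation argument in the lower bound is in the spirit of integral representation theorems for local functionals, such as \cite{BFM}. We know of no earlier lower bound over local bandwidth rules for (\ref{est}).

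The results are stated in Section \ref{main} and illustrated in Section \ref{examples}. Section \ref{conclusion} summarizes them, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

The following assumption is in force throughout.

\begin{assumption}
The kernel $K\ge0$ is radial and infinitely differentiable, is supported in the unit ball, integrates to $1$ and has $K(0)>0$. The set $\Omega\subset\R^d$ is nonempty, bounded, open and connected. The density $f$ is bounded on $\R^d$ and bounded away from zero on $\Omega$. The errors satisfy $E\varepsilon_1=0$ and $0<E\varepsilon_1^2<\infty$.
\end{assumption}

Let $e_-<0<e_+$ be the essential infimum and supremum of $\varepsilon_1$, which may be infinite. Put
\[
\mu_k=\frac1{(2k)!}\int z_1^{2k}K(z)\,dz,\qquad \MISE(r)=\int_\Omega E(\hat r(t)-r(t))^2dt .
\]
The set $\Omega$ may lie well inside the support of $f$, so the lower bounds below are not boundary effects. For the upper bounds we fix a compact set $Q$ and an open set $U$ with $Q\subset U\subset\overline U\subset\Omega$.

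Let $C_b^\infty$ be the space of functions on $\R^d$ with bounded derivatives of all orders $k\geq 0$. A \emph{class} is a nonempty set $\cR\subset C_b^\infty$ that is open and connected for the norm $\|r\|_\infty+\|\nabla r\|_\infty$. An example is $\cR_M=\{r:\|r\|_\infty<M\}$.

Two propositions underlie the theorems. The first is a version of the expansion in \cite{H,JMH,GS} that allows dependence on the response. Write
\[
\mathbf m_k[v](x)=f(x)E\{v(X,Y)^k(1,Y)^{\mathsf T}\mid X=x\}.
\]

\begin{proposition}\label{expansion}
Let $f,r\in C^{2l}(\Omega)$ and $v_i=v(X_i,Y_i)\in[1/\Lambda,\Lambda]$. Suppose that $x\mapsto v(x,r(x)+e)$ is in $C^{2l}(U)$, with derivatives bounded uniformly in $e\in\R$. Then, uniformly in $t\in Q$ as $h\to0$,
\[
E(\hat f(t),\hat g(t))^{\mathsf T}=\sum_{k=0}^{l-1}\mu_kh^{2k}\Delta^k\mathbf m_k[v](t)+O(h^{2l}).
\]
The constant depends on $v$ only through these bounds. For fixed $v$ and $t$, the remainder is $\mu_lh^{2l}\Delta^l\mathbf m_l[v](t)+o(h^{2l})$.
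\end{proposition}

The second proposition classifies the local ways of cancelling (\ref{lead}). Put $L_r\psi=\psi\Delta r+2\nabla r\cdot\nabla\psi$. A \emph{local law} on a class $\cR$ is a family of pairs $P_r,S_r\in L^\infty(\Omega)$, $r\in\cR$, with $P_r\ge0$ and the following properties.
\begin{itemize}
\item[(L1)] $\ell_{r,\psi}:=\int(S_r\Delta\psi-P_rL_r\psi)=0$ for all $\psi\in C_c^\infty(\Omega)$.
\item[(L2)] If $r=s$ on an open subset of $\Omega$, then $(P_r,S_r)=(P_s,S_s)$ a.e.\ on that subset.
\end{itemize}
Property (L1) is the weak form of the vanishing of (\ref{lead}), with $P_r=fE(v\mid X)$ and $S_r=fE(v\varepsilon\mid X)$. We assume no continuity, measurability or uniform boundedness in $r$.

\begin{proposition}\label{rigid}
Let $(P_r,S_r)$ be a local law on a class $\cR$.
\begin{itemize}
\item[(i)] If $d\ge2$, there are harmonic functions $\phi,\gamma$ on $\Omega$ such that, for every $r\in\cR$,
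\[
P_r=\phi,\qquad S_r=\gamma-r\phi\qquad\text{a.e.\ on }\Omega_r:=\{x\in\Omega:\nabla r(x)\ne0\}.
\]
\item[(ii)] Let $d=1$, and let $\cR$ be $\cR_M$ or $\{r\in\cR_M:r'>0\text{ on }\overline\Omega\}$. There are affine functions $\phi,\gamma$ and a constant $\alpha$ such that, for every $r\in\cR$,
\[
P_r=\phi+\alpha(r')^{-1/2},\qquad S_r=\gamma-r\phi\qquad\text{a.e.\ on }\{x\in\Omega:r'(x)>0\}.
\]
\end{itemize}
\end{proposition}

The term $\alpha(r')^{-1/2}$ is the law (\ref{nsg}). It has no counterpart in higher dimensions.

We now define the rules covered by the lower bounds. Let $\rho>0$ and let $\Lambda:\cR\to[1,\infty)$ be any function. A \emph{$(\rho,\Lambda)$-rule} consists of measurable maps $V_r$, $r\in\cR$, and sets
\[
v_i=V_r(X_i,Y_i,\mathcal N_i)\in[1/\Lambda(r),\Lambda(r)].
\]
Here $\mathcal N_i$ is the unordered collection of the other observations $(X_j,Y_j)$ with $|X_j-X_i|<\rho$. We require that $V_r(x,\cdot,\cdot)=V_s(x,\cdot,\cdot)$ whenever $r=s$ on the ball $B(x,\rho)$. The maps may depend in any way on $n$, $h$, $K$, $f$ and the error distribution. The rule is \emph{ideal} if it does not use $\mathcal N_i$. Thus both formulas in the derivatives of $r$ and their plug-in versions with compactly supported pilot kernels are covered, once they are clipped.

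For $-\infty\le a_-\le0\le a_+\le\infty$, the rule has \emph{tilt in $[a_-,a_+]$} if, under every $r\in\cR$,
\begin{equation}\label{tilt}
a_-E(v_1\mid X_1)\le E(v_1\varepsilon_1\mid X_1)\le a_+E(v_1\mid X_1)\quad\text{a.s.}
\end{equation}
Every rule has tilt in $[e_-,e_+]$. A rule in which $v_i$ does not use $Y_i$ has tilt in $[0,0]$. The decisive condition on the class is the following.
\begin{itemize}
\item[] $H(a_-,a_+)$: there are harmonic functions $\phi>0$ and $\gamma$ on $\Omega$ such that $a_-\le\gamma/\phi-r\le a_+$ on $\Omega$ for all $r\in\cR$.
\end{itemize}
Since a class is open, $H(0,0)$ always fails. For $\cR_M$, the condition holds if and only if $2M\le a_+-a_-$, and then $\phi$ and $\gamma$ can be taken constant.

\begin{theorem}\label{lower}
Let $d\ge2$ and let $\cR$ be a class for which $H(a_-,a_+)$ fails. For every function $\Lambda$ there are $\rho,\kappa,h_0>0$ and a finite set $\cR^*\subset\cR$ with the following property. If $h\le h_0$ and $nh^d\ge1$, every $(\rho,\Lambda)$-rule with tilt in $[a_-,a_+]$ satisfies
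\begin{equation}\label{lb1}
\max_{r\in\cR^*}\MISE(r)\ge\kappa h^4 .
\end{equation}
If the rule is ideal, it also satisfies
\begin{equation}\label{lb2}
\max_{r\in\cR^*}\MISE(r)\ge\kappa n^{-4/(d+4)} .
\end{equation}
\end{theorem}

With $a_\pm=0$ this answers the question of \cite{NSG} negatively for local scalar bandwidths that do not use the observation's own response. The answer holds on every class, even a small one without critical points.

For $\cR_M$ the bound extends to the line and to bandwidth matrices. In a \emph{matrix rule}, $v_i$ is a symmetric matrix with eigenvalues in $[1/\Lambda,\Lambda]$, $K_b(x)$ means $(\det b)^{-1}K(b^{-1}x)$, and (\ref{tilt}) is an inequality between quadratic forms.

\begin{theorem}\label{range}
Let $d\ge1$, $\cR=\cR_M$ and $2M>a_+-a_-$. Then the conclusion of Theorem \ref{lower} holds. If $\Lambda$ is constant, it holds for matrix rules as well.
\end{theorem}

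We turn to the converse, for any $d\ge1$. Let $\phi>0$ and $\gamma$ be harmonic on $\Omega$, put $c=\gamma/\phi$, and suppose that
\begin{equation}\label{strict}
e_-<c-r<e_+\quad\text{on }\Omega .
\end{equation}
The function $\beta(u)=E|u+\varepsilon_1|-|u|$ is continuous, and it is positive for $-e_+<u<-e_-$. Choose a positive $\lambda\in C^4(\Omega)$ with $\lambda\,\beta(r-c)>1$ on $\overline U$. A large constant will do. Define
\[
Z(x,y)=y-c(x),\qquad T=\tanh(\lambda Z),\qquad w=(1,Z,T,ZT),
\]
and $G=(G_0,G_1,G_2,G_3)=fE\{w(X,Y)\mid X=\cdot\}$. The proposed law is
\begin{equation}\label{law}
v(x,y)=\phi(x)\,\frac{G_3(x)-G_1(x)T(x,y)}{G_0(x)G_3(x)-G_1(x)G_2(x)}\qquad(x\in U),
\end{equation}
with $v=1$ for $x\notin U$. We shall see that $v$ lies between two positive constants. Let $\bar r$ be the ideal estimator, with $v_i=v(X_i,Y_i)$.

\begin{theorem}\label{ideal}
Assume $f,r\in C^4(\Omega)$ and (\ref{strict}), and let $h\to0$, $nh^d\to\infty$. Then
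\begin{equation}\label{ub}
\sup_{t\in Q}E(\bar r(t)-r(t))^2=O\Big(h^8+\frac1{nh^d}\Big).
\end{equation}
If also $h^4\sqrt{nh^d}\to\zeta<\infty$, then for every $t\in Q$
\[
\sqrt{nh^d}\{\bar r(t)-r(t)\}\xrightarrow{D}N\Big(\zeta\theta(t),\ \frac{\int K^2}{f(t)}E\{\varepsilon_1^2v(t,r(t)+\varepsilon_1)^{-d/2}\}\Big),
\]
where $\theta(t)=\mu_2f(t)^{-1}(-r(t),1)\,\Delta^2\mathbf m_2[v](t)$.
\end{theorem}

For the true estimator, suppose that $\phi$, $c$, $\lambda$ and a constant $\Lambda$ with $1/\Lambda<\inf v\le\sup v<\Lambda$ are given. In (\ref{law}) replace $G$ by
\[
\hat G(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)w(X_j,Y_j).
\]
Let $v_i$ be the resulting value at $(X_i,Y_i)$, truncated to $[1/\Lambda,\Lambda]$, with $v_i=1$ if the denominator vanishes or $X_i\notin U$. The pilot uses the same nonnegative kernel and the same $h$. No derivative is estimated, and $f$ and the error distribution are not used.

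\begin{theorem}\label{true}
Assume $f,r\in C^4(\Omega)$ and (\ref{strict}), and let $h\to0$, $nh^d\to\infty$. The true estimator satisfies (\ref{ub}). With $h=n^{-1/(d+8)}$, its mean squared error is $O(n^{-8/(d+8)})$ uniformly on $Q$.
\end{theorem}

This is the optimal rate for four derivatives (Stone \cite{S}). The last theorem shows that when the obstruction in Theorem \ref{lower} is absent at order $h^2$, there is none at any higher order.

\begin{theorem}\label{all}
Let $d\ge1$, $f\in C^\infty(\Omega)$ and $l\ge2$, and let $\cR$ be a class satisfying $H(e_-,e_+)$. There are a function $\Lambda$ and, for each $h$, an ideal rule that is a $(\rho,\Lambda)$-rule for all $\rho>0$, such that for every $r\in\cR$, as $h\to0$ and $nh^d\to\infty$,
\[
\sup_{t\in Q}E(\hat r(t)-r(t))^2=O\Big(h^{4l}+\frac1{nh^d}\Big).
\]
\end{theorem}

\begin{remark}
The constants in Theorems \ref{lower} and \ref{range} come from compactness and are not explicit. For rules that use $\mathcal N_i$ we claim only (\ref{lb1}), which gives the order $n^{-4/(d+4)}$ when $h\ge n^{-1/(d+4)}$.
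\end{remark}

\begin{remark}
Theorem \ref{lower} is about scalar bandwidths. Where no partial derivative of $r$ vanishes, a diagonal bandwidth matrix allows (\ref{nsg}) to be applied in each coordinate separately. Theorem \ref{range} shows that matrices with uniformly bounded eigenvalues and inverses cannot move the threshold for $\cR_M$.
\end{remark}

\section{Examples}\label{examples}

\textbf{Normal errors.} Here $e_\pm=\pm\infty$, so (\ref{strict}) holds with $\phi=1$ and $c=0$ for every $r$. With $\lambda$ and $\Lambda$ large enough, the true estimator has the rate $n^{-8/(d+8)}$ on $Q$ for any $f,r\in C^4(\Omega)$, whether or not $r$ has extrema or flat parts. Local rules that ignore the observation's own response remain subject to (\ref{lb1}) on $\cR_M$, for every $M$ and $d$.

\medskip\noindent\textbf{Uniform errors.} Let $\varepsilon_1$ be uniform on $[-a,a]$, let $f$ be smooth on $\Omega$, and take $\cR=\cR_M$. If $M\le a$, then for each $\eta>0$ some ideal local rule has mean squared error $O(n^{-1+\eta})$ on $Q$. If $M>a$, the bound (\ref{lb2}) holds, and it holds with $\Omega$ replaced by any smaller ball. Reducing the noise can therefore destroy the improvement in the rate.

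\medskip\noindent\textbf{The shape of the class.} Let $d\ge2$ and let the errors be bounded. A small $C^1$-ball around a function that is harmonic on $\Omega$ satisfies $H(e_-,e_+)$, however large the range of that function. On the other hand, $\gamma/\phi$ obeys the maximum principle, because $\gamma-k\phi$ is harmonic for each constant $k$. Suppose that, on a closed ball in $\Omega$, the value of $r_0$ at the center exceeds its maximum on the boundary by more than $e_+-e_-$. Then $H(e_-,e_+)$ fails for every class containing $r_0$.

\section{Conclusion}\label{conclusion}

The law (\ref{nsg}) is special to the line. For $d\ge2$, a local scalar bandwidth of order $h$ can improve on the $h^2$ error throughout a class only by using the response, and only if the class lies within the range of the errors around a ratio of harmonic functions. In that case, for smooth designs, errors of every order in $h$ can be removed on interior compact sets, while the weights stay nonnegative and sum to one. The lower bounds say nothing about nonlocal rules, or about bandwidths of different orders of magnitude.

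\section{Proofs}\label{proofs}

We write $C$ for positive constants that do not depend on $n$, $h$ or the particular rule. Put $k_i(t)=K_{b_i}(t-X_i)$ and
\[
W(t)=\frac1n\sum_{i=1}^nk_i(t)(Y_i-r(t))=\hat f(t)\{\hat r(t)-r(t)\}.
\]
If $v_i$, or its spectrum, lies in $[1/\Lambda,\Lambda]$, there is a constant $C_0\geq 1$ with
\begin{equation}\label{kb}
C_0^{-1}h^{-d}1\{|t-X_i|\le h/C_0\}\le k_i(t)\le C_0h^{-d}1\{|t-X_i|\le C_0h\}.
\end{equation}
Let $n_0\le n_1$ be the numbers of design points in these two balls around $t$. They are binomial. For small $h$, their success probabilities $p_0,p_1$ are of exact order $h^d$, uniformly for $t$ in a compact subset of $\Omega$.

\medskip
\begin{proof}[Proof of Proposition \ref{expansion}]
With $u=v(x,r(x)+e)$, put
\[
F(z,x,e)=f(x)(1,r(x)+e)^{\mathsf T}u^{-d/2}K(z/\sqrt u).
\]
The expectation in question is $E\int F(z,t-hz,\varepsilon_1)\,dz$. The function $F$ vanishes for $|z|>\sqrt\Lambda$, and its derivatives in $x$ up to order $2l$ are bounded by $C(1+|e|)$ near $Q$. Expand in $x$ about $t$. Since $\int z^\nu u^{-d/2}K(z/\sqrt u)\,dz=u^{|\nu|/2}\int z^\nu K$, the terms of odd order vanish, and those of order $2k$ give
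\[
h^{2k}\sum_{|\nu|=2k}\frac{\int z^\nu K}{\nu!}\,\partial^\nu\mathbf m_k[v](t)=\mu_kh^{2k}\Delta^k\mathbf m_k[v](t).
\]
The equality holds because $\int(z\cdot\xi)^{2k}K(z)\,dz=(2k)!\,\mu_k|\xi|^{2k}$. The remainder is $O(h^{2l})$, and the last assertion follows by dominated convergence.
\end{proof}

The proof of Proposition \ref{rigid} needs two lemmas. In both, $(P_r,S_r)$ is a local law on $\cR$. The first is where the positivity of $P_r$ is used.

\begin{lemma}\label{glue}
Let $\mathcal K\subset\cR$ be compact in the $C^2$ norm and let $0<\eta<1/2$. There is $\tau>0$ with the following property. Suppose that $r,s\in\mathcal K$, that $B=B(x,\delta)$ has closure in $\Omega$, and that
\[
\delta\le\tau,\qquad|\nabla r(x)|\ge\eta,\qquad\sup_B\big(\delta^{-1}|r-s|+|\nabla r-\nabla s|\big)\le\tau .
\]
Then, with $B'=B(x,(1-\eta)\delta)$,
\[
\int_{B'}P_s\le(1+\eta)\int_BP_r,\qquad\int_{B'}|S_s-S_r|\le\eta\int_BP_r .
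\]
\end{lemma}

\begin{proof}
Constants here depend only on $\mathcal K$, $\eta$ and $d$. Choose $\omega\in C_c^\infty(B)$ equal to $1$ on $B'$, with $|\nabla^k\omega|\le C\delta^{-k}$ for $k\le2$. Put $u=r+\omega(s-r)$. Then $\|u-r\|_{C^1}\le C\tau$, and $\delta|\Delta u|+\delta|\Delta r|\le C\tau$ on $B$. The compact set $\mathcal K$ has positive $C^1$ distance from the complement of $\cR$, so $u\in\cR$ when $\tau$ is small.

By (L2), $(P_u,S_u)$ equals $(P_s,S_s)$ on $B'$ and equals $(P_r,S_r)$ off the support of $\omega$. Subtracting (L1) for $r$ from (L1) for $u$ gives
\begin{equation}\label{sub}
\int_B(S_u-S_r)\Delta\psi=\int_B(P_uL_u\psi-P_rL_r\psi).
\end{equation}
This holds for every smooth $\psi$, since $\psi$ can be cut off outside a neighborhood of $\overline B$.

First take $\psi(z)=p\cdot(z-x)/(2|p|^2)$ with $p=\nabla r(x)$. The left side of (\ref{sub}) is zero, and both $L_u\psi$ and $L_r\psi$ are $1+O(\tau)$ on $B$. As $P_u,P_r\ge0$, we get $\int_BP_u\le(1+\eta)\int_BP_r$ for small $\tau$. This implies the first inequality.

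Next let $g\in C_c^\infty(B)$ with $|g|\le1$. Let $\psi$ be the Newtonian potential of $g$ minus its value at $x$. Then $\Delta\psi=g$, and on $B$ we have $|\nabla\psi|\le C\delta$ and $|\psi|\le C\delta^2$. Hence $|L_u\psi|+|L_r\psi|\le C\delta$ on $B$. Taking the supremum over $g$ in (\ref{sub}) gives $\int_B|S_u-S_r|\le C\tau\int_BP_r$, which implies the second inequality.
\end{proof}

\begin{lemma}\label{cont}
If $r_k,r\in\cR$ and $r_k\to r$ in the $C^2$ norm, then for every $g\in C_c(\Omega_r)$,
\[
\int gP_{r_k}\to\int gP_r,\qquad\int|g|\,|S_{r_k}-S_r|\to0 .
\]
\end{lemma}

\begin{proof}
Assume $g\ge0$ and take $\mathcal K=\{r,r_1,r_2,\dots\}$. Fix a small $\eta$, and then a small $\delta$. For large $k$, Lemma \ref{glue} applies to both $(r,r_k)$ and $(r_k,r)$ at all centers in a given compact subset of $\Omega_r$. A finite covering shows that the integrals of $P_{r_k}$ and $|S_{r_k}|$ over such a set are bounded in $k$.

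Let $g_\delta(z)$ be the average of $g$ over $B(z,\delta)$. Multiply the inequalities of Lemma \ref{glue} by $g(x)$ and integrate over the centers. This gives
\begin{gather*}
(1-\eta)^d\int g_{(1-\eta)\delta}P_{r_k}\le(1+\eta)\int g_\delta P_r,\\
(1-\eta)^d\int g_{(1-\eta)\delta}|S_{r_k}-S_r|\le\eta\int g_\delta P_r,
\end{gather*}
and the first inequality also holds with $r$ and $r_k$ exchanged. As $\delta\to0$, $g_\delta\to g$ uniformly, with supports in a fixed compact subset of $\Omega_r$. Let $k\to\infty$, then $\delta\to0$, then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Write $jr(x)=(x,r(x),\nabla r(x))$ and
\[
\cO=\{jr(x):r\in\cR,\ x\in\Omega_r\}.
\]
This is an open set in $\R^{2d+1}$, whose coordinates we denote by $(x,y,p)$.

\textbf{Step 1}. We show that the law depends on $r$ only through $jr$. For $x\in\Omega_r$, define $P(jr(x))$ and $S(jr(x))$ as the upper limits, as $\delta\to0$, of the averages of $P_r$ and $S_r$ over $B(x,\delta)$. They are finite. If $js(x)=jr(x)$, the supremum in Lemma \ref{glue} is $O(\delta)$. The lemma then applies to $(r,s)$ and $(s,r)$ for every small $\eta$ and all sufficiently small $\delta$. Letting $\delta\to0$ and then $\eta\to0$ shows that $r$ and $s$ give the same upper limits. So $P$ and $S$ are well defined on $\cO$. By the Lebesgue differentiation theorem,
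\begin{equation}\label{rep}
P_r=P\circ jr,\qquad S_r=S\circ jr\qquad\text{a.e.\ on }\Omega_r .
\end{equation}

\textbf{Step 2}. We show that $P$ and $S$ are locally integrable. Fix $r\in\cR$ and $x_0\in\Omega_r$. Take $\omega_0\in C_c^\infty(\R^d)$ equal to $1$ on $\Omega$. For $\xi=(\xi_0,\xi')\in\R^{1+d}$ put $r_\xi(x)=r(x)+\omega_0(x)(\xi_0+\xi'\cdot x)$. On a product $B_0\times B_1$ of small balls around $x_0$ and $0$, we have $r_\xi\in\cR$, and the map
\[
J(x,\xi)=jr_\xi(x)=(x,\ r(x)+\xi_0+\xi'\cdot x,\ \nabla r(x)+\xi')
\]
is a diffeomorphism with Jacobian $1$ onto a neighborhood of $jr(x_0)$ in $\cO$.

By Lemma \ref{cont}, for a continuous $g$ supported near $0$, the integral $\int g(z-x)P_{r_\xi}(z)\,dz$ is separately continuous in $x$ and $\xi$, and hence Borel. Approximating indicators shows that averages over small balls are Borel in $(x,\xi)$. The upper limit can be taken over rational radii, so $P\circ J$ is Borel. The same argument applies to $S\circ J$. By Lemma \ref{cont} the local $L^1$ norms of $P_{r_\xi}$ and $S_{r_\xi}$ are locally bounded in $\xi$. Local integrability now follows from (\ref{rep}).

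\textbf{Step 3}. We derive equations for $P$ and $S$ in the sense of distributions. For $\Psi\in C_c^\infty(B_0\times B_1)$, apply (L1) to $r_\xi$ and $\Psi(\cdot,\xi)$ and integrate over $\xi$. This gives
\[
\Delta_x(S\circ J)+2\nabla r_\xi\cdot\nabla_x(P\circ J)+(\Delta r)\,P\circ J=0 .
\]
The map $J$ carries $\partial_{x_i}$ to $E_i+\sum_jr_{ij}(x)\partial_{p_j}$, where $E_i=\partial_{x_i}+p_i\partial_y$ and $r_{ij}=\partial_i\partial_jr$. Expanding, and denoting derivatives of $P$ and $S$ by subscripts, we obtain near $jr(x_0)$
\begin{equation}\label{jet}
A+\sum_{i,j}r_{ij}A_{ij}+\sum_{i,j,k}r_{ij}r_{ik}S_{p_jp_k}+\sum_j(\partial_j\Delta r)S_{p_j}=0,
\end{equation}
where
\begin{align*}
A&=\sum_i(E_i^2S+2p_iE_iP),\\
A_{ij}&=E_iS_{p_j}+E_jS_{p_i}+p_iP_{p_j}+p_jP_{p_i}+\delta_{ij}(S_y+P).
\end{align*}

Let $q$ be any polynomial. Add an affine function to it to get $\tilde q$ with $j\tilde q(x_0)=jr(x_0)$. If $\omega\in C_c^\infty(\R^d)$ equals $1$ near $0$, then $r+\omega((\cdot-x_0)/\delta)(\tilde q-r)$ is at $C^1$ distance $O(\delta)$ from $r$. For small $\delta$ it therefore belongs to $\cR$, and it equals $\tilde q$ near $x_0$. The coefficients in (\ref{jet}) involve only second and third derivatives. Hence (\ref{jet}) holds with $q$ in place of $r$ near every point of $\cO$, and so on all of $\cO$.

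For quadratic $q$, (\ref{jet}) is a polynomial identity in the Hessian of $q$. Squares of symmetric matrices span the symmetric matrices, so $A=0$, $A_{ij}=0$ and $S_{p_jp_k}=0$. The choice $q=x_j^3$ then gives $S_{p_j}=0$. Thus, on $\cO$,
\begin{equation}\label{sys}
\nabla_pS=0,\qquad p_iP_{p_j}+p_jP_{p_i}+\delta_{ij}(S_y+P)=0,\qquad A=0 .
\end{equation}

\textbf{Step 4}. We solve (\ref{sys}) for $d\ge2$. Multiply the middle equation by $\delta_{ij}-p_ip_j/|p|^2$, which is smooth on $\cO$, and sum over $i$ and $j$. The result is $(d-1)(S_y+P)=0$. Therefore $P=-S_y$ and $\nabla_pP=0$, and the last equation becomes
\[
\Delta_xS-|p|^2S_{yy}=0 .
\]
Applying $\partial_{p_1}^2$ gives $S_{yy}=0$, and hence $\Delta_xS=0$. So $P$ and $S+yP$ have zero derivatives in $y$ and $p$, and they are annihilated by $\Delta_x$. By Weyl's lemma they agree a.e.\ with smooth functions having the same properties.

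For each $x\in\Omega$, the set $\{(r(x),\nabla r(x)):r\in\cR\}$ is open and connected in $\R^{1+d}$. Removing the line $p=0$, which has codimension $d\ge2$, leaves it nonempty and connected. What remains is the fiber of $\cO$ over $x$. It follows that $P=\phi(x)$ and $S=\gamma(x)-y\phi(x)$ a.e.\ on $\cO$, with $\phi$ and $\gamma$ harmonic on $\Omega$.

\textbf{Step 5}. We solve (\ref{sys}) in case (ii), on the part $\Omega\times(-M,M)\times(0,\infty)$ of $\cO$. The first two equations show that $\alpha=p^{1/2}(P+S_y)$ has $\alpha_p=0$. The last one becomes
\[
S_{xx}-p^2S_{yy}+2p^{1/2}\alpha_x+2p^{3/2}\alpha_y=0 .
\]
The four powers of $p$ are linearly independent and their coefficients do not depend on $p$, so each coefficient vanishes. Thus $\alpha$ is constant, $S=\gamma(x)-y\phi(x)$ with $\phi,\gamma$ affine, and $P=\phi+\alpha p^{-1/2}$ a.e.

\textbf{Step 6}. We return to an individual $r$. In the chart of Step 2, Fubini's theorem and (\ref{rep}) show that, for almost every $\xi$, the asserted formulas hold for $r_\xi$ a.e.\ on $B_0$. Let $\xi\to0$ through such values. By Lemma \ref{cont} the formulas hold for $r$ a.e.\ near $x_0$. Since $x_0$ was arbitrary, the proof is complete.
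\end{proof}

The next lemma turns the classification into a quantitative statement about finitely many functions.

\begin{lemma}\label{finite}
Suppose that either $d\ge2$ and $H(a_-,a_+)$ fails for the class $\cR$, or $d=1$, $\cR=\cR_M$ and $2M>a_+-a_-$. Let $C_1:\cR\to[1,\infty)$ be any function. There are $\rho,\kappa_0>0$ and finitely many pairs $(r_k,\psi_k)\in\cR\times C_c^\infty(\Omega)$ such that $\max_k|\ell_{r_k,\psi_k}|\ge\kappa_0$ for every family $(P_r,S_r)_{r\in\cR}$ that satisfies
\begin{equation}\label{box}
1/C_1(r)\le P_r\le C_1(r),\qquad|S_r|\le C_1(r),\qquad a_-P_r\le S_r\le a_+P_r,
\end{equation}
and has $(P_r,S_r)(x)=(P_s,S_s)(x)$ whenever $r=s$ on $B(x,\rho)$.
\end{lemma}

\begin{proof}
We first show that no local law satisfies (\ref{box}). Suppose that one does, and let $d\ge2$. By Proposition \ref{rigid} and continuity, $\phi>0$ and $a_-\le\gamma/\phi-s\le a_+$ everywhere on $\Omega_s$, for each $s\in\cR$. Given $r\in\cR$ and $x\in\Omega$, openness provides $s\in\cR$ with $s(x)=r(x)$ and $x\in\Omega_s$. So $H(a_-,a_+)$ holds, a contradiction.

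If $d=1$, choose $r\in\cR_M$ with a nondegenerate critical point in $\Omega$. The boundedness of $P_r$ forces $\alpha=0$. Then $\phi(x)>0$ and $a_-\le\gamma(x)/\phi(x)-y\le a_+$ for all $|y|<M$, which contradicts $2M>a_+-a_-$.

For each $r$, the pairs satisfying (\ref{box}) a.e.\ form a weak$^*$ compact subset of $L^\infty(\Omega)^2$. The product of these sets over $r\in\cR$ is compact by Tychonoff's theorem. Property (L1) consists of the closed conditions $\ell_{r,\psi}=0$. Property (L2) consists of the closed conditions
\begin{equation}\label{loc}
\int\psi(P_r-P_s)=\int\psi(S_r-S_s)=0,
\end{equation}
where $\psi\in C_c^\infty(\Omega)$ and $r=s$ on a neighborhood of the support of $\psi$. No point of the product satisfies all these conditions, so finitely many of them are already incompatible.

Let $(r_k,\psi_k)$ index the selected conditions of the first kind. On the compact set defined by the selected conditions (\ref{loc}), the function $\max_k|\ell_{r_k,\psi_k}|$ is continuous and positive. It is therefore at least some $\kappa_0>0$. Finally, choose $\rho$ so that in each selected condition (\ref{loc}), $r=s$ on the $\rho$-neighborhood of the support of $\psi$.
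\end{proof}

\begin{proof}[Proof of Theorems \ref{lower} and \ref{range}]

\textbf{Step 1}. We test the error against $\psi\in C_c^\infty(\Omega)$. A scalar $v_i$ is regarded as a multiple of the identity matrix. By (\ref{kb}), $E\hat f(t)^2\le C$ when $nh^d\ge1$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\Big|E\int\psi W\Big|\le C\,\MISE(r)^{1/2}.
\end{equation}
On the other hand, $v_i$ does not depend on $t$. Hence for smooth $F$,
\[
\int k_i(t)F(t)\,dt=F(X_i)+\mu_1h^2\,\mathrm{tr}\{v_i\nabla^2F(X_i)\}+O(h^4\|F\|_{C^4}).
\]
Take $F(t)=\psi(t)(Y_i-r(t))$. Then $F(X_i)=\psi(X_i)\varepsilon_i$ has mean zero, and $\|F\|_{C^4}\le C(1+|\varepsilon_i|)$. By exchangeability,
\begin{equation}\label{weak}
E\int\psi W=\mu_1h^2E\big\{\varepsilon_1\mathrm{tr}(v_1\nabla^2\psi)-\psi\,\mathrm{tr}(v_1\nabla^2r)-2\nabla\psi^{\mathsf T}v_1\nabla r\big\}+O(h^4),
\end{equation}
with all functions evaluated at $X_1$.

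\textbf{Step 2}. We prove (\ref{lb1}) for scalar rules. Define
\[
P_r(x)=f(x)E(v_1\mid X_1=x),\qquad S_r(x)=f(x)E(v_1\varepsilon_1\mid X_1=x),
\]
by integrating $V_r$ over the errors and the other design points. These functions satisfy (\ref{box}) a.e., with $C_1(r)$ a constant multiple of $\Lambda(r)$. Take $\rho$, $\kappa_0$ and $(r_k,\psi_k)$ from Lemma \ref{finite}, and let $\cR^*=\{r_k\}$.

If $r=s$ on $B(x,\rho)$, then the same design points and errors produce the same value of $v_1$ at $X_1=x$ under $r$ and under $s$. So the lemma applies to every $(\rho,\Lambda)$-rule with the given tilt. The right side of (\ref{weak}) is $\mu_1h^2\ell_{r,\psi}+O(h^4)$. With (\ref{cs}), we get for some $k$
\[
\mu_1\kappa_0h^2\le C\,\MISE(r_k)^{1/2}+Ch^4 .
\]
This proves (\ref{lb1}) for small $h$.

\textbf{Step 3}. We prove (\ref{lb1}) for matrix rules on $\cR_M$, with $\Lambda$ constant and $d\ge2$. Write $x=(x_1,x')$. After a translation, $(-\delta,\delta)\times B^*\subset\Omega$ for a fixed ball $B^*\subset\R^{d-1}$ and all small $\delta$. Fix a probability density $\omega\in C_c^\infty(B^*)$. For $s$ in the class $\cR_M$ on the line, put $r(x)=s(x_1/\delta)$. For $|u|<1$ define, under this $r$,
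\[
(P_s,S_s)(u)=\int\omega(x')f(\delta u,x')\,E\{(v_1)_{11}(1,\varepsilon_1)\mid X_1=(\delta u,x')\}\,dx' .
\]
These functions satisfy (\ref{box}) with a constant $C_1$ that does not depend on $\delta$. Apply Lemma \ref{finite} on the interval $(-1,1)$ with this $C_1$, obtaining $\rho_1$, $\kappa_0$ and pairs $(s_k,\Psi_k)$. Its conclusion applies to our family when the rule has radius $\rho=\delta\rho_1$.

In (\ref{weak}) take $r=s_k(x_1/\delta)$ and $\psi=\Psi_k(x_1/\delta)\omega(x')$. The terms with two derivatives in $x_1$ contribute $\delta^{-1}\ell_{s_k,\Psi_k}$ to the expectation. The other terms have size $O(\delta^{-1})$ on a set of probability $O(\delta)$, so they contribute $O(1)$, uniformly in $\delta$ and in the rule. Fix $\delta$ so small that the expectation has absolute value at least $1$ for some $k$. Then conclude as in Step 2.

\textbf{Step 4}. We prove (\ref{lb2}). Let $r\in\cR^*$ and let $t$ lie in a fixed closed ball in $\Omega$. For an ideal rule, the variables $k_i(t)(Y_i-r(t))$ are independent given the design. There is $\eta>0$ such that $\varepsilon_1\ge2\eta$ and $\varepsilon_1\le-2\eta$ each have positive probability. If $|X_i-t|\le h/C_0$ and $h$ is small, then $|r(X_i)-r(t)|\le\eta$. By (\ref{kb}), the $i$th variable is then at least $\eta h^{-d}/C_0$ on the first event for $\varepsilon_i$, and at most $-\eta h^{-d}/C_0$ on the second. Its conditional variance is at least $h^{-2d}/C$. Therefore
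\[
E\{W(t)^2\mid X_1,\dots,X_n\}\ge\frac{n_0}{C(nh^d)^2},\qquad\hat f(t)\le\frac{C_0n_1}{nh^d}.
\]
By symmetry and Jensen's inequality,
\begin{align*}
C\,E(\hat r(t)-r(t))^2&\ge E\Big(\frac{n_0}{n_1^2};\,n_1\ge1\Big)\\
&=np_0\,E\{1+\mathrm{Bin}(n-1,p_1)\}^{-2}\ge\frac{np_0}{(1+np_1)^2}.
\end{align*}
Since $nh^d\ge1$, this gives $\MISE(r)\ge(Cnh^d)^{-1}$. Combine this with (\ref{lb1}) and the inequality $\max\{h^4,(nh^d)^{-1}\}\ge n^{-4/(d+4)}$.
\end{proof}

For the upper bounds we first dispose of the denominator.

\begin{lemma}\label{ratio}
Let $r$ be continuous on $\Omega$ and let $v_i\in[1/\Lambda,\Lambda]$ depend on the data in any measurable way. For small $h$, $nh^d\ge1$ and $t\in Q$,
\[
E(\hat r(t)-r(t))^2\le C\,EW(t)^2+C/(nh^d).
\]
If moreover $v_i=v(X_i,Y_i)$, then $EW(t)^2\le\{EW(t)\}^2+C/(nh^d)$.
\end{lemma}

\begin{proof}
Outside the event $\mathcal B=\{n_0<np_0/2\}$, (\ref{kb}) gives $\hat f(t)\ge1/C$, so that $|\hat r(t)-r(t)|\le C|W(t)|$. Since $\hat r(t)$ is zero or a convex combination of nearby responses, we always have
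\[
(\hat r(t)-r(t))^2\le C+2\sum_i\varepsilon_i^21\{|X_i-t|\le C_0h\}.
\]
The event $\mathcal B$ depends only on the design. By the Cauchy-Schwarz and Chernoff inequalities, its contribution is at most
\[
C\,E\{(1+n_1)1_{\mathcal B}\}\le Cnh^d\exp(-nh^d/C)\le C/(nh^d).
\]
In the last assertion, $W(t)$ is an average of i.i.d.\ variables whose second moment is $O(h^{-d})$ by (\ref{kb}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ideal}]
For real $z$ and $\lambda>0$ we have
\[
0\le|z|-z\tanh(\lambda z)\le2|z|e^{-2\lambda|z|}\le1/\lambda .
\]
Hence $G_3-|G_1|\ge f\{\beta(r-c)-1/\lambda\}>0$ on $\overline U$. Also $|T|\le1$ and $|G_2|\le G_0$. So the numerator and the denominator in (\ref{law}) lie between positive constants.

The derivatives of $\tanh$ decay exponentially. Therefore $x\mapsto T(x,r(x)+e)$ has four derivatives that are bounded locally uniformly in $x$ and uniformly in $e$. It follows that $G\in C^4(\Omega)$ and that Proposition \ref{expansion} applies with $l=2$.

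Directly from (\ref{law}), $fE(v\mid X)=\phi$ and $fE(vZ\mid X)=0$ on $U$. Thus
\begin{equation}\label{m1}
\mathbf m_1[v]=(\phi,\gamma)^{\mathsf T},\qquad\Delta\mathbf m_1[v]=0 .
\end{equation}
Since $W=\hat g-r\hat f$, we get $EW(t)=O(h^4)$ uniformly on $Q$, and $EW(t)=f(t)\theta(t)h^4+o(h^4)$ for each $t$. Lemma \ref{ratio} gives (\ref{ub}).

By a change of variables and dominated convergence,
\[
nh^d\,\mathrm{Var}\,W(t)\to f(t)\,E\{\varepsilon_1^2v(t,r(t)+\varepsilon_1)^{-d/2}\}\int K^2 .
\]
The $i$th summand of $\sqrt{nh^d}\,W(t)$ is bounded by $C(nh^d)^{-1/2}(1+|\varepsilon_i|)1\{|X_i-t|\le C_0h\}$. As $nh^d\to\infty$ and $E\varepsilon_1^2<\infty$, Lindeberg's condition holds. Finally $\hat f(t)\to f(t)$ in probability, and Slutsky's lemma gives the limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{true}]

\textbf{Step 1}. We replace the pilot by its mean. For small $h$, the function $\tilde G=E\hat G=K_h*G$ is bounded in $C^4(\overline U)$, and $\|\tilde G-G\|_{C^2(\overline U)}=O(h^2)$. Let $\tilde v$ be (\ref{law}) with $\tilde G$ in place of $G$, and let $\tilde W$ be the corresponding version of $W$. Then $\tilde v\in[1/\Lambda,\Lambda]$ for small $h$, and the bounds in Proposition \ref{expansion} hold uniformly in $h$.

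The function $\tilde v$ is affine in $T$, with coefficients within $O(h^2)$ of those of $v$ in $C^2(\overline U)$. By (\ref{m1}), $\Delta\mathbf m_1[\tilde v]=O(h^2)$. Proposition \ref{expansion} and Lemma \ref{ratio} give $E\tilde W(t)^2=O(h^8+(nh^d)^{-1})$ uniformly on $Q$.

\textbf{Step 2}. We bound the effect of the fluctuation of the pilot. Formula (\ref{law}) is Lipschitz in $G$ on a neighborhood of the true value, uniformly in $x\in\overline U$ and $|T|\le1$. Together with the truncation, this gives for $X_i\in U$
\[
\delta_i:=|v_i-\tilde v(X_i,Y_i)|\le C\min\{1,|\hat G(X_i)-\tilde G(X_i)|\}.
\]
Put $I_i=1\{|X_i-t|\le C_0h\}$. Since $K$ is smooth,
\begin{equation}\label{diff}
|W(t)-\tilde W(t)|\le\frac{C}{nh^d}\sum_{i=1}^nI_i(1+|\varepsilon_i|)\delta_i .
\end{equation}

Condition on two distinct observations $i$ and $j$ with $I_i=I_j=1$. Then $\hat G(X_i)-\tilde G(X_i)$ is the sum of a term of size at most $C(1+|\varepsilon_i|+|\varepsilon_j|)/(nh^d)$ and a centered term with second moment at most $C/(nh^d)$. For $a,b\ge0$ we have $\min\{1,(a+b)^2\}\le2a+2b^2$. So the conditional expectations of $\delta_i^2$, of $\delta_j^2$, and hence of $\delta_i\delta_j$, are at most $C(1+|\varepsilon_i|+|\varepsilon_j|)/(nh^d)$.

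Now square the sum in (\ref{diff}). Since $E\varepsilon_1^2<\infty$, each off-diagonal term has expectation at most $Ch^{2d}/(nh^d)$, and each diagonal term has expectation at most $Ch^d$. Thus $E(W(t)-\tilde W(t))^2\le C/(nh^d)$. Step 1 and Lemma \ref{ratio} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Take $\phi$ and $\gamma$ from $H(e_-,e_+)$. Because $\cR$ is open, (\ref{strict}) holds for each $r\in\cR$. Fix a smooth function $\lambda_0$ on $(-e_+,-e_-)$ with $\lambda_0\beta>1$, and use $\lambda=\lambda_0(r-c)$. Then $T(x,\cdot)$ and $G(x)$ depend on $r$ only through $r(x)$.

For a smooth $u=(u_0,u_1)^{\mathsf T}$ on $\Omega$ put $v_u=u_0+u_1T$. Then $\mathbf m_1[v_u]=\Gamma u$, where
\[
\Gamma=fE\{(1,Y)^{\mathsf T}(1,T)\mid X=\cdot\},\qquad\det\Gamma=G_0G_3-G_1G_2>0 .
\]
The law $v$ in (\ref{law}) corresponds to $u^{(0)}=\Gamma^{-1}(\phi,\gamma)^{\mathsf T}$. Define recursively
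\[
u^{(j+1)}=u^{(0)}-\Gamma^{-1}\sum_{k=2}^{l-1}\frac{\mu_k}{\mu_1}h^{2k-2}\Delta^{k-1}\mathbf m_k[v_{u^{(j)}}].
\]
Each $\mathbf m_k[v_u]$ is a polynomial in $u$ with smooth coefficients. By induction, $u^{(j)}$ is a polynomial in $h^2$ with smooth coefficients, and $u^{(j+1)}-u^{(j)}$ is divisible by $h^{2j+2}$. For $u=u^{(l)}$ we therefore have, uniformly on $Q$,
\[
\sum_{k=1}^{l-1}\mu_kh^{2k}\Delta^k\mathbf m_k[v_u]=\mu_1h^2\Delta\big\{(\phi,\gamma)^{\mathsf T}+\Gamma(u^{(l)}-u^{(l+1)})\big\}=O(h^{2l}).
\]

For $x\in U$, let the rule be $v_u$ truncated to $[v/2,2v]$, and let it be $1$ elsewhere. Its value at $x$ depends on $r$ only through finitely many derivatives at $x$, and it lies in $[1/\Lambda(r),\Lambda(r)]$ for some $\Lambda(r)$ independent of $h$. It is thus an ideal $(\rho,\Lambda)$-rule for every $\rho>0$. Since $v_u=v+O(h^2)$ uniformly on $U\times\R$, the truncation is inactive for small $h$. Proposition \ref{expansion} gives $EW(t)=O(h^{2l})$ uniformly on $Q$, and Lemma \ref{ratio} gives the result.
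\end{proof}

\end{document}
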